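# Tight complexity of deterministic gradient and Krylov methods on the quadratic penalty for regular equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth nonconvex problems with nonlinear equality constraints that are regular near the feasible set, given a nearly feasible starting point. The linearized quadratic penalty (LQP) method of El Bourkhissi and Necoara finds an $\epsilon$ first-order solution with $\mathcal O(\epsilon^{-2.75}\log\epsilon^{-1})$ inner gradient steps. We show that, for small $\epsilon$ and known problem constants, gradient descent on the penalty function with long and short steps needs only $\mathcal O(\epsilon^{-2}\log\epsilon^{-1})$ steps. We then prove that in high dimension this order, including the logarithm, is optimal in two classes of methods. The first contains the deterministic penalty and augmented Lagrangian methods whose only derivative information is the gradient of the current merit function, and which update the penalty parameter or the multiplier fewer than $\epsilon^{\delta-2}$ times. The second contains LQP with a fixed penalty parameter $\rho\ge\epsilon^{-\delta}$ and any unpreconditioned Krylov solver started at the current iterate. Here $\delta>0$ is fixed.

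## 1 Introduction

The quadratic penalty replaces the problem of minimizing $f$ subject to $F=0$ by that of minimizing $\mathcal P_\rho=f+\frac\rho2\|F\|^2$. Feasibility to accuracy $\epsilon$ generally requires $\rho$ of order $\epsilon^{-1}$, which makes $\mathcal P_\rho$ badly conditioned. We determine what this ill-conditioning costs in the worst case.

*Related work:* El Bourkhissi and Necoara [5] linearize $f$ and $F$ inside $\mathcal P_\rho$ and add a proximal term. Under the linear independence constraint qualification (LICQ), their LQP method needs $\mathcal O(\epsilon^{-2.5})$ iterations. When its subproblems are solved by an accelerated gradient method, it needs $\mathcal O(\epsilon^{-2.75}\log\epsilon^{-1})$ inner steps in total. An extension to $\ell_q$ penalties appears in [6].

For methods that use only gradients of the quadratic penalty, the best bounds we know are $\tilde{\mathcal O}(\epsilon^{-3})$ for regular nonlinear constraints [7, 10] and $\tilde{\mathcal O}(\epsilon^{-2.5})$ for convex constraints [10]. Separate access to $\nabla f$ and the Jacobian allows $\mathcal O(\epsilon^{-2})$ evaluations [3, 17]. In [17] these come with $\tilde{\mathcal O}(\epsilon^{-2.5})$ inner gradient steps, or with a cutting-plane solver whose cost is polynomial in the number of constraints. For affine constraints, updating the multiplier after every gradient step gives $\mathcal O(\epsilon^{-2})$ steps [16].

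The lower bounds for unconstrained problems [2] and for composite problems with affine constraints [11] are of order $\epsilon^{-2}$ at a fixed condition number. They leave open whether penalization has any unavoidable cost.

The closest work to ours is that of Kelner et al. [8]. For sums of strongly convex functions that act on orthogonal subspaces at different scales, they interleave long and short steps, and they prove that a logarithm of the ratio of the scales is necessary. Here the function is nonconvex, the two scales interact, and the subspaces turn with the iterate. Moreover, the method chooses the ratio $\rho$ itself. Long and short steps along a curved valley are analyzed locally in [4]. Other ways of weakening the dependence on $\rho$ are restarted conjugate gradients [12] and partial minimization [1].

*Contributions:* We assume local smoothness, compact level sets, a start within $\mathcal O(\sqrt\epsilon)$ of feasibility, and the inequality $\sigma\|F\|\le\|J_F^TF\|$ near the feasible set. This inequality is weaker than LICQ. Let $\kappa>1$ be the condition number of the constraints, and let $\omega=\log\frac{\kappa+1}{\kappa-1}$, so that $1/\omega$ is about $\kappa/2$ for large $\kappa$. For small $\epsilon$ we prove the following.

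(i) For $\rho\ge C_0/\epsilon$, with $C_0$ depending on the problem constants, gradient descent on $\mathcal P_\rho$ with explicit step sizes finds an $\epsilon$ first-order solution in $\mathcal O(\omega^{-1}\epsilon^{-2}\log\rho)$ steps (Theorem 1). It uses no linear systems and no multipliers.

(ii) Consider a deterministic method that works with $S$ successive penalty or augmented Lagrangian functions and sees no derivatives other than their gradients (Definition 2). It needs $\Omega(\omega^{-1}\epsilon^{-2}\log(\epsilon^{-2}/S))$ gradients, provided $S$ is at most a small multiple of $\epsilon^{-2}$ (Theorem 2). This holds however the penalty parameters are chosen.

(iii) LQP with a fixed large $\rho$ and an unpreconditioned Krylov solver started at the current iterate needs $\Omega(\omega^{-1}\epsilon^{-2}\log\rho)$ inner steps (Theorem 3). This holds for all regularization parameters and all inner stopping rules.

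Both lower bounds use affine constraints satisfying LICQ and a feasible start, in a dimension that grows with the bound.

Section 2 fixes the assumptions and the two classes of methods. Sections 3 and 4 describe and analyze the gradient method, and Section 5 contains the lower bounds. Lemmas are proved in the Appendix.

## 2 Problem formulation and preliminaries

Let $f:\mathbb R^n\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, and let $J_F$ be the Jacobian of $F$. We study
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad F(x)=0. \tag{1}$$
Norms are Euclidean or spectral, and $A^+$ is the pseudoinverse of $A$.

The *data* are a number $L_F\ge0$ and positive numbers $L_f,M_f,M_F,\sigma,\Delta,r,c_0$ with $M_F>\sigma$. Let $\mathcal M\ne\emptyset$ be the feasible set and $f^*$ the optimal value. Put
$$\mathcal M_t=\{z\in\mathcal M: f(z)\le f^*+t\},\qquad \mathcal S=\{x:\operatorname{dist}(x,\mathcal M_{2\Delta})\le r\}.$$

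**Assumption 1.** The level sets of $f$ are compact.

**Assumption 2.** We have $\|\nabla f\|\le M_f$ on $\mathcal M_{2\Delta}$. On $\mathcal S$:

(i) $\nabla f$ is $L_f$-Lipschitz;

(ii) $J_F$ is $L_F$-Lipschitz and $\|J_F\|\le M_F$;

(iii) $\sigma\|F(x)\|\le\|J_F(x)^TF(x)\|$.

**Assumption 3.** The starting point satisfies $\operatorname{dist}(x_0,\mathcal M_\Delta)\le c_0\sqrt\epsilon$.

A problem with a starting point is *admissible* if these three assumptions hold.

*Remark 1.* Under Assumption 1, locally Lipschitz derivatives and LICQ on $\mathcal M_{2\Delta}$ give Assumption 2 for suitable data. Assumption 3 corresponds to the requirement $\|F(x_0)\|^2=\mathcal O(1/\rho)$ in [5]. We do not assume that the iterates are bounded.

**Definition 1.** A point $x$ is an *$\epsilon$ first-order solution* of (1) if $\|F(x)\|\le\epsilon$ and $\|\nabla f(x)+J_F(x)^T\lambda\|\le\epsilon$ for some $\lambda\in\mathbb R^m$.

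**Definition 2.** An *$S$-stage method* is a deterministic algorithm that knows $n,m,x_0,\epsilon$ and the data, and runs in at most $S$ stages. At the start of a stage it chooses $\rho\ge0$ and a vector $\lambda$ in the span of the values of $F$ received so far. During the stage it may query any points $x$, and each query returns
$$f(x),\qquad F(x),\qquad \nabla f(x)+J_F(x)^T(\lambda+\rho F(x)).$$
It decides when each stage ends, and it may output any point. Its cost is the number of queries.

This covers quadratic penalty methods with any deterministic first-order inner solver, such as the method of [7], which has $\mathcal O(\log\epsilon^{-1})$ stages. It also covers proximal terms and the multiplier update $\lambda\leftarrow\lambda+\rho F(x)$ started from $\lambda=0$.

**Definition 3.** A *Krylov method* with penalty parameter $\rho$ generates
$$x_{k+1}=x_k-q_k\big(J_F(x_k)^TJ_F(x_k)\big)\nabla\mathcal P_\rho(x_k), \tag{2}$$
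where $d_k\ge1$ and $q_k$ is a real polynomial of degree less than $d_k$. The polynomials may depend on the problem in any way. The cost of reaching $x_K$ is $\sum_{k<K}d_k$.

The LQP subproblem at $x_k$ is a quadratic with Hessian $\rho J_F(x_k)^TJ_F(x_k)+\beta_{k+1}I$, and its gradient at $x_k$ is $\nabla\mathcal P_\rho(x_k)$. Hence $d_k$ steps of the gradient, accelerated gradient or conjugate gradient method from $x_k$ have the form (2), for every regularization parameter $\beta_{k+1}$.

Throughout, $C$ denotes positive constants that depend only on the data and may change between occurrences. We write
$$\kappa=\frac{M_F}{\sigma},\qquad \omega=\log\frac{\kappa+1}{\kappa-1},\qquad L=L_f+\frac{M_fL_F}{\sigma},\qquad \mathcal I=[\sigma^2,M_F^2].$$
Note that $(\kappa-1)/2\le1/\omega\le\kappa/2$.

With $\mathsf T_d$ the Chebyshev polynomial of degree $d\ge1$, let
$$p_d(t)=\frac1{\cosh(d\omega)}\,\mathsf T_d\!\left(\frac{M_F^2+\sigma^2-2t}{M_F^2-\sigma^2}\right).$$
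Then $p_d(0)=1$, all zeros of $p_d$ lie in $\mathcal I$, and $|p_d|\le2e^{-d\omega}$ on $\mathcal I$. There are $d+1$ points $t_0,\dots,t_d\in\mathcal I$ at which $p_d$ alternates between $\pm1/\cosh(d\omega)$. Every real polynomial $p$ of degree at most $d$ with $p(0)=1$ satisfies
$$\max_j|p(t_j)|\ge e^{-d\omega}. \tag{3}$$
Otherwise the nonzero polynomial $p_d-p$ would have $d$ zeros in $\mathcal I$ and another at $0$.

## 3 A gradient method with long and short steps

Let $d=\lceil3/\omega\rceil$, let $\mu_1,\dots,\mu_d$ be the zeros of $p_d$, and put
$$\gamma=e^{-d\omega/2}\le\frac13,\qquad n_\rho=\left\lceil\frac{4\log\rho}{d\omega}\right\rceil .$$
A *sweep* consists of the $d$ short steps
$$x\leftarrow x-\frac1{\rho\mu_j}\nabla\mathcal P_\rho(x),\qquad j=1,\dots,d.$$
These are the Chebyshev step sizes of Young [15].

> **Algorithm 1**
>
> 1. Set $x\leftarrow x_0$.
> 2. Perform $n_\rho$ sweeps.
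> 3. If $\|\nabla\mathcal P_\rho(x)\|\le\epsilon$, return $x$.
> 4. Set $x\leftarrow x-\dfrac{\epsilon}{4L}\dfrac{\nabla\mathcal P_\rho(x)}{\|\nabla\mathcal P_\rho(x)\|}$ and go to Step 2.

The sweeps remove almost all of the component of $\nabla\mathcal P_\rho$ normal to the feasible set. Step 4 is therefore nearly tangent, and its length need not depend on $\rho$.

*Remark 2.* Algorithm 1 is both a one-stage method and a Krylov method with $d_k=1$. Unlike the method of [5], it does not require $\mathcal P_\rho$ to decrease at every step.

## 4 Convergence analysis

We measure progress by the value of $f$ at a nearest feasible point. For $z\in\mathcal M_{2\Delta}$, let $A_z=J_F(z)^TJ_F(z)$ and let $\Pi_z$ be the orthogonal projector onto $\ker A_z$. Put
$$g_z=\Pi_z\nabla f(z),\qquad \psi_z=z-\rho^{-1}A_z^+\nabla f(z).$$
The point $\psi_z$ approximates the bottom of the valley of $\mathcal P_\rho$ near $z$. A *foot* of $x$ is a point $z\in\mathcal M$ nearest to $x$, and the corresponding *offset* is $e=x-\psi_z$. Assumption 2 is in force in the next three lemmas.

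**Lemma 1 [Local geometry].** *Let $z,z'\in\mathcal M_{2\Delta}$.*

*(i) The nonzero eigenvalues of $A_z$ lie in $\mathcal I$. In particular, $\|\psi_z-z\|\le C/\rho$.*

*(ii) $\|\Pi_z-\Pi_{z'}\|\le C\|z-z'\|$ and $\|(\psi_z-z)-(\psi_{z'}-z')\|\le C\rho^{-1}\|z-z'\|$.*

*(iii) If $z$ is a foot of $x$, then $\Pi_z(x-z)=\Pi_z(x-\psi_z)=0$.*

*(iv) If $\|x-z\|\le r$, then*
$$\|\nabla\mathcal P_\rho(x)-g_z-\rho A_z(x-\psi_z)\|\le C\rho\,(\|x-\psi_z\|+\rho^{-1})^2 .$$

*Proof.* See Appendix.

**Lemma 2 [Change of foot].** *There is $\delta_1>0$, depending only on the data, with the following property. Let $z\in\mathcal M_{3\Delta/2}$ and $x'=\psi_z+v+w$, where $\Pi_zv=v$, $\Pi_zw=0$ and $\vartheta:=\|v\|+\|w\|+\rho^{-1}\le\delta_1$. Then every foot $z'$ of $x'$ lies in $\mathcal M_{2\Delta}$, and*
$$\|x'-\psi_{z'}\|\le\|w\|+C\vartheta\|v\|,$$
$$f(z')\le f(z)+\langle g_z,v\rangle+\tfrac18\|g_z\|\|v\|+L\|v\|^2 .$$

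*Proof.* See Appendix.

**Lemma 3 [One sweep].** *There is $\delta_2>0$, depending only on the data, with the following property. Let $x$ have a foot $z\in\mathcal M_{3\Delta/2}$ and offset $e$ with $\|e\|+\rho^{-1}\le\delta_2$. After one sweep, every foot $z'$ lies in $\mathcal M_{2\Delta}$, and with its offset $e'$ it satisfies*
$$\|e'\|\le\gamma\|e\|+C\rho^{-2},\qquad f(z')\le f(z)+C(\|e\|^2+\rho^{-3}).$$

*Proof.* See Appendix.

### 4.1 Global convergence rate

**Theorem 1 [Upper bound].** *There are $C_0\ge1$ and $\epsilon_0>0$, depending only on the data, such that the following holds for $\epsilon\le\epsilon_0$ and $\rho\ge C_0/\epsilon$. On every admissible problem, Algorithm 1 returns an $\epsilon$ first-order solution after at most*
$$50\,\frac{L\Delta}{\epsilon^2}\,\frac{\log\rho}{\omega}$$
*evaluations of $\nabla\mathcal P_\rho$.*

*Proof.* The constants $C$ below do not depend on $C_0$ or $\epsilon_0$. We take $C_0$ large and $\epsilon_0$ small in terms of them.

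*Effect of Step 2.* Suppose Step 2 starts with a foot $z\in\mathcal M_{5\Delta/4}$ and an offset $\|e\|\le C\sqrt\epsilon$. By Lemma 3 and induction, after $j\le n_\rho$ sweeps we have
$$\|e_j\|\le\gamma^j\|e\|+C\rho^{-2},\qquad f(z_j)\le f(z)+C(\|e\|^2+j\rho^{-3}).$$
Since $n_\rho\le C\rho$, these bounds preserve the hypotheses of Lemma 3 for small $\epsilon$. Also $\gamma^{n_\rho}\le\rho^{-2}$. The final point $\hat x$, its foot $\hat z$ and its offset $\hat e$ therefore satisfy
$$\|\hat e\|\le C\rho^{-2},\qquad f(\hat z)\le f(z)+C(\|e\|^2+\rho^{-2}). \tag{4}$$
Write $G=\nabla\mathcal P_\rho(\hat x)$, $g=g_{\hat z}$ and $\Pi=\Pi_{\hat z}$. By Lemma 1(i) and (iv),
$$\|G-g\|\le C/\rho\le\epsilon/8,\qquad \|F(\hat x)\|\le M_F\|\hat x-\hat z\|\le C/\rho\le\epsilon. \tag{5}$$
If Step 3 returns $\hat x$, it is thus an $\epsilon$ first-order solution with $\lambda=\rho F(\hat x)$.

*Effect of Step 4.* Suppose $\|G\|>\epsilon$, and put $h=\epsilon/(4L)$. The new point is $\psi_{\hat z}+v+w$, where
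$$v=-h\,\frac{\Pi G}{\|G\|},\qquad w=\hat e-h\,\frac{(I-\Pi)(G-g)}{\|G\|}.$$
By (4) and (5), we have $\|v\|\le h$, $\|w\|\le C/\rho$, $\|g\|\le\frac98\|G\|$ and
$$\langle g,v\rangle=-h\,\frac{\langle g,G\rangle}{\|G\|}\le-\tfrac78h\|G\|.$$
Lemma 2 shows that the new offset has norm at most $C(\rho^{-1}+\epsilon^2)$, and that the new foot $z'$ satisfies
$$f(z')-f(\hat z)\le-\left(\tfrac78-\tfrac9{64}\right)h\|G\|+\tfrac14h\epsilon\le-\frac{\epsilon^2}{9L}.$$
By (4), the next execution of Step 2 increases the value at the foot by at most $C(\rho^{-2}+\epsilon^4)\le\epsilon^2/(90L)$. Between consecutive visits to Step 3, this value therefore drops by at least $\epsilon^2/(10L)$.

*Counting.* A foot of $x_0$ is within $2c_0\sqrt\epsilon$ of $\mathcal M_\Delta$. Its value is thus at most $f^*+\Delta+C\sqrt\epsilon$, and the offset has norm at most $C\sqrt\epsilon$. By (4), the value at the first visit to Step 3 is at most $f^*+1.1\Delta$.

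By induction, the estimates above apply in every round. Since feet are feasible, Step 4 is executed at most $11L\Delta/\epsilon^2$ times. The number of gradients is at most
$$\left(\frac{11L\Delta}{\epsilon^2}+1\right)\left(\frac{4\log\rho}{\omega}+d+1\right),$$
which gives the claim for small $\epsilon$. ∎

*Remark 3.* We estimate the steps inside a sweep crudely, so the resulting $C_0$ and $1/\epsilon_0$ grow very fast with $\kappa$.

## 5 Lower complexity bounds

In this section we assume $M_f\ge2\sqrt{L_f\Delta}$. We use the absolute constant $c=1/30000$ and the notation
$$X=\frac{L_f\Delta}{\epsilon^2},\quad T_\epsilon=\left\lfloor\frac X{1152}\right\rfloor,\quad a=\frac{L_f}{18},\quad \zeta=\frac{8\epsilon}a,\quad \eta=\frac{L_f}{4M_F^2},\quad \hat\rho=\rho+\eta .$$

Both constructions start from a variant of the chain function of Carmon et al. [2, Part II]. Let
$$\phi(t)=\begin{cases}\frac34\zeta^2-\frac32t|t|,&t\le\zeta/2,\\[2pt] \frac32(t-\zeta)^2,&t\ge\zeta/2.\end{cases}$$
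Take weights $w_{ki}\ge0$, for $0\le k<i\le T$, with $\sum_kw_{ki}=1$ for each $i\ge1$ and $\sum_iw_{ki}\le2$ for each $k$. We also require $w_{0i}=0$ for $i\ge2$. With the convention $u_0=\zeta$, define
$$H(u)=a\sum_{i=1}^T\phi(u_i)+\frac a2\sum_{k<i}w_{ki}(u_i-u_k)^2,\qquad u\in\mathbb R^T.$$

**Lemma 4 [The chain].** *Let $2\le T\le T_\epsilon$.*

*(i) $\nabla H$ is $(L_f/2)$-Lipschitz, $H(u)\ge\frac a2\|u-\zeta\mathbf 1\|^2$, $H(\zeta\mathbf 1)=0$, and $H(0)\le a\zeta^2T\le\Delta$.*

*(ii) If $\|\nabla H(u)\|\le2\epsilon$, then $u_T\ge\zeta/2$.*

*Proof.* See Appendix.

### 5.1 Methods with few parameter updates

Lengthening a nonconvex chain by auxiliary variables is a known device [9, 11]. Here we choose the constraints so that the penalty term *cancels* the products $u_ku_i$ in $H$. For large $\rho$, each product is replaced by a path whose length grows logarithmically. For small $\rho$, the chain is cut altogether. The cancellation works for only one value of $\rho$, so we divide the chain into blocks and tune each block when the method reaches it.

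Given $S\ge1$ and $\underline\rho\ge0$, put
$$B=\left\lfloor\frac{T_\epsilon-1}{2S}\right\rfloor,\quad T=2SB+1,\quad R=\max\{\underline\rho,B^{1/5}\},\quad \ell=\left\lfloor\frac{\log R}{2\omega}\right\rfloor .$$
For $j=1,\dots,2S$, block $j$ consists of $u_{(j-1)B+1},\dots,u_{jB}$ and an auxiliary vector $y^j\in\mathbb R^{B\ell}$. Its *entrance* is $u_{(j-1)B+1}$ and its *exit* is $u_{jB+1}$. The block carries $B\ell$ linear constraints $F^j$ and a linear map $W^j$. Stacking these over $j$, we set
$$F(u,y)=Dy-Eu,\qquad f(u,y)=H(u)+\langle Wu,F(u,y)\rangle+\frac\eta2\|F(u,y)\|^2. \tag{6}$$
We take $w_{01}=1$, and weights not mentioned below are zero. Each block has one of two designs.

*Slow block for a value $\rho\ge R$.* Let $b=(M_F^2-\sigma^2)/8$. Let $Q$ be the $\ell\times\ell$ tridiagonal matrix with diagonal entries $\sigma^2+2b$ and off-diagonal entries $-b$. Put
$$\alpha=(Q^{-1})_{1\ell}>0,\qquad \theta=\sqrt{a/(\hat\rho\alpha)},\qquad W^j=0 .$$
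Split $y^j$ into vectors $y_i\in\mathbb R^\ell$, one for each $u_i$ in the block. For each such $i$, set $w_{i,i+1}=1$ and use the constraints
$$F_i=Q^{1/2}y_i-\theta Q^{-1/2}(u_i\mathbf e_1+u_{i+1}\mathbf e_\ell),$$
where $\mathbf e_k$ is the $k$th unit vector. Expanding the square gives
$$\frac{\hat\rho}2\|F_i\|^2=\frac{\hat\rho}2y_i^TQy_i-\hat\rho\theta(u_iy_{i,1}+u_{i+1}y_{i,\ell})+\frac{\hat\rho\theta^2}2(Q^{-1})_{11}(u_i^2+u_{i+1}^2)+a\,u_iu_{i+1}.$$
The last term cancels the term $-au_iu_{i+1}$ of $H$. In $\mathcal P_\rho$, the variables of this block therefore interact only with their neighbors on the path
$$\dots,\ u_i,\ y_{i,1},\ \dots,\ y_{i,\ell},\ u_{i+1},\ \dots \tag{7}$$
This path has $B(\ell+1)$ edges from the entrance to the exit.

*Cut block for a value $\rho<B^{1/5}$.* Consecutive variables $u_i$ inside the block are joined with weight $1$. Each of them is joined to the exit, denoted $u_+$, with weight $1/B$. With $\bar u$ the mean of these $B$ variables, set
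$$F^j=\sigma y^j-B^{1/4}\bar u\,\mathbf e_1,\qquad W^ju=(\hat\rho B^{1/4}\bar u-aB^{-1/4}u_+)\,\mathbf e_1 .$$
Then
$$\langle W^ju,F^j\rangle+\frac{\hat\rho}2\|F^j\|^2=\frac{\hat\rho}2\big(\sigma^2\|y^j\|^2-B^{1/2}\bar u^2\big)-a\sigma B^{-1/4}y^j_1u_++a\,\bar uu_+ . \tag{8}$$
The last term cancels the term $-a\bar uu_+$ of $H$. In $\mathcal P_\rho$, the variables $u_i$ of this block therefore interact with neither $y^j$ nor the exit.

Finally, we rotate the problem, as in the resisting oracle arguments of [2, 13]. The number of constraints is $m=2SB\ell$. For $V\in\mathbb R^{n\times(T+m)}$ with orthonormal columns, let
$$f_V(x)=f(V^Tx)+\frac a2\big(\|x\|^2-\|V^Tx\|^2\big),\qquad F_V(x)=F(V^Tx). \tag{9}$$

**Lemma 5 [The hard problems].** *There is $B_0$, depending only on the data, such that the following holds for $B\ge B_0$, every $V$ and every choice of designs. Problem (9) with the feasible point $x_0=0$ is admissible and satisfies LICQ. If $x$ is an $\epsilon$ first-order solution and $(u,y)=V^Tx$, then $u_T\ge\zeta/2$.*

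*Proof.* See Appendix.

**Theorem 2 [Lower bound for $S$-stage methods].** *Let $M_f\ge2\sqrt{L_f\Delta}$. There is $C_1$, depending only on the data, such that the following holds whenever $L_f\Delta/\epsilon^2\ge C_1S$. Consider any $S$-stage method whose penalty parameters are all at least $\underline\rho\ge0$. There is an admissible problem, with affine constraints satisfying LICQ and a feasible start, on which it needs at least*
$$c\,\frac{L_f\Delta}{\omega\,\epsilon^2}\,\log\left(\underline\rho+\frac{L_f\Delta}{S\epsilon^2}\right)$$
*queries to find an $\epsilon$ first-order solution.*

*Proof.* Taking $C_1$ large makes $B$, and hence $R$, as large as needed. Put $N=SB(\ell+1)$ and $n=T+m+N+1$. We choose $V$ and the designs while answering the first $N$ queries.

To *open* a variable means to fix its column of $V$. We always choose this column orthogonal to the columns already fixed and to all points queried so far, including the current one. Hence, at each query $x$, the vector $V^Tx$ vanishes outside the variables opened before that query.

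We maintain a *current block*. Its entrance and all variables of earlier blocks are open. Its exit and all variables of later blocks are closed. Initially we open $u_1$, and block 1 is current. We then follow three rules.

1. At a query, if the current block has no design yet, we design it for the current $\rho$. It is slow if $\rho\ge R$, and cut otherwise. In the second case $\underline\rho\le\rho<R$, so $\rho<B^{1/5}$ as required.
2. Before answering, we open all variables $u_i$ of the current block if it is cut. If it is slow, we open the first closed variable on the path (7). If that variable is the exit, the next block becomes current after the answer.
3. At a change of stage, if the current block has a design, we open all its variables and its exit. The next block becomes current.

We claim that each answer is determined by the columns and designs fixed so far. By rule 3, the current block was designed in the current stage. Its constraints, and those of later blocks, vanished at all queries of earlier stages. The corresponding components of $\lambda$ are therefore zero. Now consider the contribution of each block to the answer.

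- Earlier blocks have fixed designs and involve only open variables. So does the term of $H$ joining $u_1$ to the constant $u_0$.
- In later blocks all variables vanish. Since $\phi'(0)=0$, these blocks contribute zero to $F$ and to the gradient. Their contribution to $f$ does not depend on their designs.
- The current block has zero multiplier and is tuned to the current $\rho$. By (7) or (8), and again because $\phi'(0)=0$, its gradient is supported on the variables that are open after rule 2.

The last term of (9) has gradient $a(x-VV^Tx)$, so it is determined too. This proves the claim.

The variable $u_T$ is opened only after all $2S$ blocks have been left. At most $S-1$ of them are left by rule 3. Every other block that is left is slow and takes $B(\ell+1)$ queries. Hence $u_T$ is still closed after $N$ queries.

We make the undesigned blocks slow for the value $R$. We choose the remaining columns orthogonal also to the output, if there is one. The resulting problem agrees with all the answers given, and $u_T=0$ at every query and at the output. By Lemma 5, none of these points is an $\epsilon$ first-order solution.

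It remains to estimate $N$. For large $B$, we have $X\le2304\,S(B+2)\le2500\,SB$ and
$$\log(\underline\rho+X/S)\le\log(R+2500R^5)\le6\log R.$$
Thus
$$N\ge\frac{SB\log R}{2\omega}\ge\frac{cX}{\omega}\log(\underline\rho+X/S).\qquad∎$$

### 5.2 LQP with a Krylov solver

Products with $J_F^TJ_F$ reveal the couplings that were canceled above, so LQP needs a different argument. We show that progress along the chain forces the residual polynomial of the method to have zeros very close to the origin. Such a polynomial can stay moderate on $\mathcal I$ only if its degree is large.

**Theorem 3 [Lower bound for Krylov methods].** *Let $M_f\ge2\sqrt{L_f\Delta}$. There is $C_2$, depending only on the data, such that the following holds whenever $\rho\ge C_2$ and $L_f\Delta/\epsilon^2\ge10^4$. There is an admissible problem, with affine constraints satisfying LICQ and a feasible start, on which every Krylov method with parameter $\rho$ needs a cost of at least*
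$$c\,\frac{L_f\Delta}{\epsilon^2}\,\frac{\log\rho}{\omega}$$
*to reach an $\epsilon$ first-order solution.*

*Proof.* Take $T=T_\epsilon\ge8$ and $w_{i-1,i}=1$ for all $i$. Put $N=\lfloor T\log\rho/(8\omega)\rfloor$. Let $t_0,\dots,t_N$ be the alternation points of $p_N$, and let $D=\operatorname{diag}(\sqrt{t_0},\dots,\sqrt{t_N})$. Define
$$F(u,y)=Dy,\qquad f(u,y)=H(u)+\frac{\epsilon}{\sqrt{N+1}}\langle\mathbf 1,y\rangle+\frac\eta2\|Dy\|^2,\qquad x_0=0 .$$
By Lemma 4(i), $f$ is coercive, $\nabla f$ is $L_f$-Lipschitz, $f^*=0$ and $f(0)\le\Delta$. On $\mathcal M_{2\Delta}$ we have $\|\nabla f\|^2\le L_fH+\epsilon^2\le M_f^2$. The problem is thus admissible.

Suppose that $x_K=(u^K,y^K)$ is an $\epsilon$ first-order solution reached at cost at most $N$. Let $G^k=\nabla_y\mathcal P_\rho(x_k)$ and $\pi_k(t)=1-\hat\rho\,t\,q_k(t)$. Then (2) gives
$$u^{k+1}=u^k-q_k(0)\nabla H(u^k),\qquad G^{k+1}=\pi_k(D^2)G^k .$$
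The polynomial $\pi=\prod_{k<K}\pi_k$ has degree at most $N$, and $\pi(0)=1$. Write $\pi(t)=\prod_s(1-t/s)$, where $s$ runs over its complex zeros with multiplicity.

*Consequence of feasibility.* From $\|Dy^K\|\le\epsilon$ we get $\|G^K\|\le\epsilon(1+\hat\rho M_F)$. Every entry of $G^0$ equals $\epsilon/\sqrt{N+1}$. Hence
$$\max_j|\pi(t_j)|\le\sqrt{N+1}\,(1+\hat\rho M_F)\le C\rho\sqrt{T\log\rho}. \tag{10}$$

*Consequence of stationarity.* Since $\|\nabla H(u^K)\|\le\epsilon$, Lemma 4(ii) gives $u^K_T\ge\zeta/2$. Put
$$\nu=\min\{1/2,\omega/4\},\qquad \Lambda=\frac{\nu\sigma^2\hat\rho}{7a},\qquad \Phi_k=\max_{0\le i\le T}\Lambda^i|u^k_i| .$$
For large $C_2$ we have $\Lambda\ge\sqrt\rho\ge1$. Since $|\phi'(t)|\le3|t|$,
$$|\partial_iH(u)|\le a(|u_{i-1}|+5|u_i|+|u_{i+1}|),$$
where the last term is absent for $i=T$. It follows that $\Phi_{k+1}\le(1+7a\Lambda|q_k(0)|)\Phi_k$.

Moreover, $\hat\rho|q_k(0)|=|\pi_k'(0)|$ is at most the sum of $1/|s|$ over the zeros of $\pi_k$. As $\Phi_0=\zeta$ and $\Phi_K\ge\Lambda^T\zeta/2$, we obtain
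$$\tfrac12\rho^{T/2}\le\prod_s\left(1+\frac{\nu\sigma^2}{|s|}\right). \tag{11}$$

*Comparison.* Factor $\pi=\pi_{\rm near}\pi_{\rm far}$, where $\pi_{\rm near}$ collects the factors $1-t/s$ with $|s|\le\sigma^2/4$. Both polynomials are real. For a near zero and $t\in\mathcal I$,
$$|1-t/s|\ge\frac{\sigma^2}{|s|}-1\ge1+\frac{\nu\sigma^2}{|s|}.$$
Each far zero contributes at most $1+4\nu\le e^\omega$ to (11). Hence $|\pi_{\rm near}|\ge\frac12\rho^{T/2}e^{-N\omega}$ on $\mathcal I$. Applying (3) to $\pi_{\rm far}$ yields
$$\max_j|\pi(t_j)|\ge\tfrac12\rho^{T/2}e^{-2N\omega}\ge\tfrac12\rho^{T/4}\ge\tfrac12\rho\,e^{(T\log\rho)/8}.$$
For large $C_2$ this contradicts (10). The cost is therefore at least $N+1\ge T\log\rho/(8\omega)$, and $T\ge X/1296$. ∎

Combining Theorems 1–3 with Remark 2 gives the following.

**Corollary 1.** *Fix data with $M_f\ge2\sqrt{L_f\Delta}$, and fix $\delta\in(0,2]$. As $\epsilon\to0$, the optimal worst-case cost over admissible problems of all dimensions is $\Theta(\epsilon^{-2}\log\epsilon^{-1})$ in each of these classes:*

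*(i) methods with at most $\epsilon^{\delta-2}$ stages;*

*(ii) Krylov methods with $\rho\ge\epsilon^{-\delta}$.*

*For small $\epsilon$ and a prescribed $\rho\ge C_0/\epsilon$, the optimal costs of one-stage methods and of Krylov methods both lie between*
$$c\,\frac{L_f\Delta\log\rho}{\omega\epsilon^2}\qquad\text{and}\qquad50\,\frac{L\Delta\log\rho}{\omega\epsilon^2}.$$

The last two bounds differ by at most an absolute factor when $M_fL_F\le\sigma L_f$, and in particular for affine constraints.

*Remark 4.* The hard objectives are piecewise quadratic. Their penalty functions are semialgebraic, so they have the Kurdyka–Łojasiewicz property used for the local rates in [5]. That property alone cannot improve the dimension-free bounds above.

## 6 Conclusions

For regular equality constraints and a nearly feasible start, the total complexity $\mathcal O(\epsilon^{-2.75}\log\epsilon^{-1})$ of [5] can be lowered to $\mathcal O(\epsilon^{-2}\log\epsilon^{-1})$ using only gradients of the penalty function. Within the two classes of Corollary 1, it cannot be lowered further.

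The lower bounds do not cover factorizations, preconditioning, inner solvers that treat $\nabla f$ and $F$ separately or reuse earlier directions, or multiplier updates at every step. Theorem 2 does not cover randomized methods. We also leave open whether the logarithm must multiply the curvature term $M_fL_F/\sigma$ in Theorem 1.

## Appendix

**Proof of Lemma 1.** (i) Let $v$ be a unit eigenvector of $A_z$ with eigenvalue $\mu>0$. Apply Assumption 2(iii) at $z+tv$, divide by $t$, and let $t\downarrow0$. This gives $\sigma\sqrt\mu\le\mu$. Also $\mu\le M_F^2$.

(ii) We have $\|A_{z'}-A_z\|\le2M_FL_F\|z'-z\|$. With $Y=A_{z'}-A_z$, expanding the right-hand side verifies Wedin's identity [14]:
$$A_{z'}^+-A_z^+=-A_{z'}^+YA_z^++(A_{z'}^+)^2Y\Pi_z+\Pi_{z'}Y(A_z^+)^2 .$$
By (i), $\|A_{z'}^+-A_z^+\|\le3\sigma^{-4}\|Y\|$. Both claims follow, since $\Pi_z=I-A_zA_z^+$ and $\nabla f$ is bounded and Lipschitz on $\mathcal M_{2\Delta}$.

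(iii) Let $v\in\ker A_z$, so that $\|F(z+tv)\|=\mathcal O(t^2)$. Let $z_t$ minimize the coercive function
$$w\mapsto\|F(w)\|+\tfrac\sigma2\|w-z-tv\|.$$
Comparison with $w=z+tv$ gives $z_t=z+tv+\mathcal O(t^2)$, so $z_t\in\mathcal S$ for small $|t|$. If $F(z_t)\ne0$, then $\|F\|$ has a gradient of norm at least $\sigma$ at $z_t$, which contradicts minimality. Hence $z_t\in\mathcal M$, and $\|x-z_t\|\ge\|x-z\|$ for small $t$ of either sign. This gives $\langle x-z,v\rangle=0$. Finally, $\psi_z-z$ lies in the range of $A_z$.

(iv) We have $g_z+\rho A_z(x-\psi_z)=\nabla f(z)+\rho A_z(x-z)$. The vector to be bounded is thus
$$\nabla f(x)-\nabla f(z)+\rho\big(J_F(x)-J_F(z)\big)^TF(x)+\rho J_F(z)^T\big(F(x)-J_F(z)(x-z)\big).$$
Its norm is at most $L_f\|x-z\|+\frac32\rho M_FL_F\|x-z\|^2$. Now use $\|x-z\|\le\|x-\psi_z\|+C/\rho$. ∎

**Proof of Lemma 2.** We have $\|x'-z'\|\le\|x'-z\|\le C\vartheta$, so $s=z'-z$ satisfies $\|s\|\le C\vartheta$. For small $\delta_1$, this gives $\|s\|\le r$ and $z'\in\mathcal M_{2\Delta}$. Since $F(z)=F(z')=0$, Lemma 1(i) yields
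$$\|(I-\Pi_z)s\|\le\frac{\|J_F(z)s\|}\sigma\le\frac{L_F}{2\sigma}\|s\|^2. \tag{12}$$
By Lemma 1(iii),
$$\Pi_zs-v=(\Pi_{z'}-\Pi_z)(x'-z').$$
By Lemma 1(ii), this vector has norm at most $C\vartheta\|s\|$. Together with (12), we get $\|s-v\|\le C\vartheta\|s\|$. For small $\delta_1$ it follows that $\|s\|^2\le2\|v\|^2$ and $\|s-v\|\le C\vartheta\|v\|\le\|v\|/8$.

The first claim now follows from Lemma 1(ii) and
$$x'-\psi_{z'}=w+(v-s)+(\psi_z-z)-(\psi_{z'}-z').$$
For the second claim, (12) and the smoothness of $f$ give
$$f(z')-f(z)\le\langle g_z,s\rangle+\frac L2\|s\|^2\le\langle g_z,v\rangle+\frac18\|g_z\|\|v\|+L\|v\|^2.\qquad∎$$

**Proof of Lemma 3.** Put $\chi=\|e\|+\rho^{-1}$. Let $\psi_z+e^j$ be the point after $j$ short steps, so that $e^0=e$. As long as the points stay within distance $r$ of $z$, Lemma 1(iv) gives
$$e^j=\left(I-\frac{A_z}{\mu_j}\right)e^{j-1}-\frac{g_z}{\rho\mu_j}+\xi^j,\qquad\|\xi^j\|\le C(\|e^{j-1}\|+\rho^{-1})^2 .$$
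The number $d$ depends only on the data. For small $\delta_2$, induction therefore gives $\|e^j\|\le C\chi$ for all $j\le d$, and the points do stay within distance $r$.

Put $\tau=\sum_j1/\mu_j$. Since $A_zg_z=0$,
$$e^d=p_d(A_z)e-\frac\tau\rho g_z+\xi,\qquad\|\xi\|\le C\chi^2 .$$
By Lemma 1(i) and (iii), $p_d(A_z)e$ lies in the range of $A_z$ and has norm at most $2\gamma^2\|e\|\le\frac23\gamma\|e\|$. Apply Lemma 2 with
$$v=-\frac\tau\rho g_z+\Pi_z\xi,\qquad w=p_d(A_z)e+(I-\Pi_z)\xi .$$
For small $\delta_2$, we get $\|e'\|\le\frac23\gamma\|e\|+C\chi^2\le\gamma\|e\|+C\rho^{-2}$. We also get
$$\begin{aligned}f(z')-f(z)&\le-\left(\frac78-\frac{2L\tau}\rho\right)\frac\tau\rho\|g_z\|^2+\frac98\|g_z\|\|\xi\|+2L\|\xi\|^2\\&\le-\frac\tau{2\rho}\|g_z\|^2+\frac C{\rho^2}\|g_z\|+C\|e\|^2+\frac C{\rho^4},\end{aligned}$$
where we used $\|g_z\|\le M_f$. Maximizing over $\|g_z\|$ bounds the first two terms by $C\rho^{-3}$. ∎

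**Proof of Lemma 4.** (i) The function $\phi'(t)=3\max\{-|t|,t-\zeta\}$ is $3$-Lipschitz. Each index has weighted degree at most $3$, so the quadratic part of $H$ has a Hessian of norm at most $6a$. The Lipschitz constant of $\nabla H$ is thus at most $9a=L_f/2$.

The difference $\phi(t)-\frac12(t-\zeta)^2$ equals $(t+\zeta/2)^2$ for $t\le0$, equals $\zeta^2/4+t(\zeta-2t)$ on $[0,\zeta/2]$, and equals $(t-\zeta)^2$ for $t\ge\zeta/2$. It is therefore nonnegative. Clearly $H(\zeta\mathbf 1)=0$. Finally,
$$H(0)=a\zeta^2\left(\tfrac34T+\tfrac12\right)\le a\zeta^2T=\frac{1152\,\epsilon^2T}{L_f}\le\Delta.$$

(ii) The hypothesis gives $|\partial_iH(u)|\le a\zeta/4$ for all $i$. If the smallest coordinate $u_i$ is negative, then $\partial_iH(u)\le3au_i$. Hence all coordinates are at least $-\zeta/12$.

Suppose that some coordinate is below $\zeta/2$, and let $u_i$ be the first one. Then
$$\frac{\partial_iH(u)}a\le-3|u_i|+3|u_i|-\sum_{k<i}w_{ki}u_k-\sum_{k>i}w_{ik}u_k\le-\frac\zeta2+\frac\zeta6<-\frac\zeta4 ,$$
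which is a contradiction. ∎

**Proof of Lemma 5.** For large $B_0$ we have $\ell\ge2$. The spectrum of $Q$ lies in $[\sigma^2,\sigma^2+4b]$. Hence $D$ is symmetric and
$$\sigma^2I\preceq D^2\preceq\tfrac12(M_F^2+\sigma^2)I .$$

*Size of $E$ and $W$.* Define $\omega'>0$ by $\cosh\omega'=1+\sigma^2/(2b)$. Then
$$\cosh\omega'-1=2(\cosh\omega-1)\le\cosh(\sqrt2\,\omega)-1,$$
so $\omega'\le\sqrt2\,\omega$. The three-term recurrence for tridiagonal determinants gives $\det Q=b^\ell\sinh((\ell+1)\omega')/\sinh\omega'$. By Cramer's rule,
$$\frac1\alpha=\frac{\det Q}{b^{\ell-1}}\le Ce^{\sqrt2\,\ell\omega}\le CR^{1/\sqrt2}.$$
In a slow block $\hat\rho\ge R$, so $\theta^2\le CR^{-1/4}\le CB^{-1/20}$. The rows of $E$ belonging to one $F_i$ form a matrix of norm at most $\theta/\sigma$.

In a cut block, the rows of $E$ form a matrix of norm $B^{-1/4}$, and $\|W^j\|\le(\hat\rho+a)B^{-1/4}\le CB^{-1/20}$. In each of $E$ and $W$, every $u_i$ occurs in at most two of these groups of rows. Therefore
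$$\|E\|+\|W\|\le CB^{-1/40},$$
which is as small as we wish for large $B_0$.

*Admissibility.* After an orthogonal change of coordinates, problem (9) is problem (6) with an extra free vector $x_\perp$ and the extra objective term $\frac a2\|x_\perp\|^2$. The Jacobian $J=[-E,\ D,\ 0]$ satisfies $JJ^T=D^2+EE^T$, so its $m$ singular values lie in $[\sigma,M_F]$. This gives LICQ and Assumption 2(ii)–(iii).

The gradient of the objective has Lipschitz constant at most $L_f/2+2M_F\|W\|+L_f/4\le L_f$. The objective is bounded below by
$$\frac a2\|u-\zeta\mathbf 1\|^2-\frac{\|W\|^2}\eta\|u\|^2+\frac\eta4\|F\|^2+\frac a2\|x_\perp\|^2 ,$$
which is coercive for small $\|W\|$.

On the feasible set the objective equals $\tilde H=H(u)+\frac a2\|x_\perp\|^2$. Thus $f^*=0$ and $0\in\mathcal M_\Delta$. On $\mathcal M_{2\Delta}$, Lemma 4(i) gives $\|\nabla\tilde H\|^2\le L_f\tilde H\le2L_f\Delta$ and $\|u\|\le3\sqrt{\Delta/a}$. There the gradient of the objective is $\nabla\tilde H+J^TWu$. For small $\|W\|$, its norm is at most $2\sqrt{L_f\Delta}\le M_f$.

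*Approximate solutions.* Let $x$ be an $\epsilon$ first-order solution with multiplier $\lambda$, and put $\lambda'=\lambda+Wu+\eta F$. The $y$-component of the stationarity residual is $D\lambda'$, so $\|\lambda'\|\le\epsilon/\sigma$. The $u$-component is $\nabla H(u)+W^TF-E^T\lambda'$. Hence
$$\|\nabla H(u)\|\le\epsilon\,(1+\|W\|+\|E\|/\sigma)\le2\epsilon,$$
and Lemma 4(ii) applies. ∎
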